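# A sharp variance threshold for the penalized log-det heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-det heuristics of Bernardi and Farnè decomposes a sample covariance matrix by minimizing a non-convex loss under a nuclear norm plus $\ell_1$-norm penalty. Its theory relies on a small spectral ball where the loss is convex. This paper asks for which inputs the problem has only one stationary point. When the nuclear norm threshold exceeds $1/2$, the factors are absorbed by the loss, and a bound on the variances suffices, whatever the spectrum. For a diagonal residual component, we prove that the stationary point is unique and computable in polynomial time if all variances are at most one. This covers every correlation matrix in every dimension. The bound is sharp: for any larger one, there can be exponentially many minimizers, and approximating the minimum is NP-hard. For residual patterns with $k$ entries per row, the critical variance has order $1/k$. Under an approximate factor model, the unique sparse stationary point yields the residual sparsity pattern and the latent rank.

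## 1 Introduction

### 1.1 Motivation

Approximate factor models write a large covariance matrix as $\Sigma^*=L^*+S^*$, with $L^*$ of low rank and $S^*$ sparse. The two components are commonly estimated from the sample covariance matrix $\Sigma_n$ by principal components and thresholding (Fan et al. 2013), or by convex penalization (Chandrasekaran et al. 2011, Agarwal et al. 2012, Farnè & Montanari 2020).

Bernardi & Farnè (2022b) proposed to minimize
$$
\phi(L,S)=\mathcal L(\Sigma_n-L-S)+\psi\|L\|_*+\rho\|S\|_1,\qquad \mathcal L(R)=\tfrac12\ln\det(I+R^2).\tag{1}
$$
The loss $\mathcal L$ is a smoothed rank surrogate of the kind used by Fazel et al. (2003) and Mohan & Fazel (2012), and it is not convex. Its analysis has rested on convexity in the ball $\|R\|_2\le1/(3p)$, where $p$ is the dimension (Bernardi & Farnè 2022a). That radius can be raised to one, but no further, because $\ln(1+x^2)$ has an inflection point there.

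A pervasive factor has an eigenvalue of order $p$, even after the variables are standardized. Convexity on a spectral ball therefore leaves a basic question open. *For which inputs does the log-det problem have a single stationary point, and when can its global minimum be computed?*

### 1.2 Approach

The gradient of $\mathcal L$ has spectral norm at most $1/2$. For $\psi>1/2$ this forces $L=0$, and (1) reduces to
$$
\min_S\ \mathcal L(\Sigma_n-S)+\rho\|S\|_1.\tag{2}
$$
This is still a low rank plus sparse decomposition. The loss charges a factor only the logarithm of its eigenvalue, so $\Sigma_n-S$ takes over the role of the low rank estimate. The value of $\psi$ prescribed for (1) in Theorem 2.1 of Bernardi & Farnè (2022b) has order $p^{4/3}\sqrt{\ln(p)/n}$ at bounded rank. It lies in this range when $p$ and $n$ are large and comparable.

We study (2) through the resolvent $(\Sigma_n-S-iI)^{-1}$, whose real part is the gradient of the loss. Since $\Sigma_n$ is positive semi-definite, the Cauchy–Schwarz inequality for its quadratic form relates each row of the resolvent to one variance. No eigenvalue of $\Sigma_n$ enters this relation.

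### 1.3 Contribution

Our main result is a dichotomy for diagonal $S$, that is, for the strict factor model. If no variance exceeds one, there is exactly one stationary point, and an explicit iteration finds it. If variances slightly above one are allowed, the problem is NP-hard. The same reduction shows that the unrestricted problem (1) is NP-hard. We then extend uniqueness to arbitrary sparse patterns, with the optimal dependence on their degree.

The closest complexity result is that of Tunçel et al. (2022). They prove that minimum rank factor analysis is NP-hard in general, and polynomial when the rank is bounded. The rank is scale invariant, so that problem has no threshold in the variances.

Recovery guarantees for convex and non-convex decompositions (Saunderson et al. 2012, Netrapalli et al. 2014) assume an underlying incoherent low rank matrix. Uniqueness results for non-convex estimators (Zhang & Zhang 2012, Loh & Wainwright 2017) assume restricted curvature, and confine the competing points by sparsity or by a norm constraint. On a given pattern, our uniqueness theorems need no model and no norm constraint. We know of no earlier global result of this kind for $\mathcal L$.

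A uniqueness threshold that is also a computational threshold is familiar from spin systems (Weitz 2006, Sly 2010). We borrow from that literature the idea of proving contraction after a change of variables (Li et al. 2013). Here the resulting metric is that of Thompson (1963).

### 1.4 Paper structure

Section 2 defines the problem and states the main results. Section 3 presents the inequality behind uniqueness. Section 4 treats sparse patterns, Section 5 consistency, and Section 6 computation. Section 7 concludes. Appendix A collects the derivatives of the loss, and Appendix B contains the proofs.

**Notation.** We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|M\|_1=\sum_{j,l}|M_{jl}|$ and $\|M\|_\infty=\max_{j,l}|M_{jl}|$ are element-wise, and $\|M\|_*\le\|M\|_1$. If $M\succeq0$, then $\|M\|_\infty$ is its largest diagonal entry. The *degree* of a matrix or pattern is its maximum number of non-zeros per row. Eigenvalues $\lambda_j(M)$ are in descending order. We use $\|v\|$ for the Euclidean norm, $e_j$ for the canonical basis, $\mathbf 1$ for the vector of ones and $i$ for the imaginary unit. Real parts and conjugates are taken entry by entry, and $\langle A,B\rangle=\operatorname{tr}(\bar A'B)$.

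## 2 Theoretical foundations

### 2.1 Problem definition

Until Section 5, the input is an arbitrary $p\times p$ matrix $\Sigma\succeq0$, which replaces $\Sigma_n$ in (1) and (2). The number $\sigma>0$ denotes an upper bound on $\|\Sigma\|_\infty$. The variables $L$ and $S$ range over real symmetric matrices. For a symmetric $R$, set
$$
G=(R-iI)^{-1}=Q+iP,\qquad Q=R(I+R^2)^{-1},\qquad P=(I+R^2)^{-1}.
$$
Then $Q=\nabla\mathcal L(R)$. Unless stated otherwise, these matrices are evaluated at $R=\Sigma-L-S$ in (1) and at $R=\Sigma-S$ in (2).

**Definition 1.** Let $\Omega$ be a symmetric set of index pairs. A matrix $S$ supported on $\Omega$ is *stationary on* $\Omega$ for (2) if
$$
|Q_{jl}|\le\rho\quad\text{and}\quad Q_{jl}S_{jl}=\rho|S_{jl}|\qquad\text{for all }(j,l)\in\Omega.\tag{3}
$$
When no pattern is mentioned, $\Omega$ contains all pairs. A pair $(L,S)$ is stationary for (1) if (3) holds for all pairs and $Q\in\psi\,\partial\|L\|_*$.

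Every local minimizer is stationary. Since $\mathcal L(R)\ge\ln\|R\|_2$, problem (2) has a global minimizer on every pattern. The *diagonal problem* is (2) restricted to $S=\operatorname{diag}(d)$, $d\in\mathbb R^p$.

### 2.2 Role of the nuclear norm

**Proposition 2.1.**

(i) If $\psi\ge1/2$, then $\phi(L,S)\ge\phi(0,S)$. If $\psi>1/2$, every stationary pair has $L=0$.

(ii) If $\psi,\rho>0$ and $\|\Sigma\|_F\le1$, every stationary pair is a global minimizer of (1).

(iii) If $0<\psi<1/2$, $\rho>0$ and $p$ is large, the correlation matrix $\mathbf 1\mathbf 1'$ has at least three stationary pairs with $S=0$.

Part (ii) covers the trace normalization in the algorithm of Bernardi & Farnè (2022b). Under that normalization, all stationary points lie in the convex region of the loss. Part (iii) shows that uniqueness for all correlation matrices is impossible when $0<\psi<1/2$ and $\rho>0$. We therefore focus on (2). For $\rho\ge1/2$, the matrix $S=0$ is a minimizer by (A.4) below, so the relevant range is $\rho<1/2$.

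### 2.3 Main results

**Theorem 2.1.** Let $\Sigma\succeq0$ satisfy $\|\Sigma\|_\infty\le1$, and let $0\le\rho<1/2$.

(i) The diagonal problem has exactly one stationary point $\hat d$. It is the global minimizer, and $-1/3\le\hat d_j\le4/3$ for all $j$.

(ii) For every $\varepsilon\in(0,1)$, a point whose objective is within $2\varepsilon p$ of the minimum can be computed with $\lceil\varepsilon^{-1}\ln(3/\varepsilon)\rceil$ matrix inversions.

**Theorem 2.2.** For every $\sigma>1$ there is $c_\sigma>0$ such that the following hold for rational inputs $\Sigma\succ0$ with $\|\Sigma\|_\infty\le\sigma$.

(i) For $\rho=0$ and every even $p$, the diagonal problem can have exactly $2^{p/2}$ global minimizers.

(ii) For $\rho=0$, it is NP-hard to approximate the minimum of the diagonal problem within the additive error $c_\sigma p$.

(iii) For some rational $\rho\in(0,1/2)$ and every $\psi\ge1/2$, it is NP-hard to approximate the minimum of (1) within $c_\sigma p$.

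Standardizing the variables thus places the data exactly at the boundary of the tractable region. Theorem 2.1 allows $\|\Sigma\|_2$ to be as large as $p$, and it allows singular inputs, hence $p>n$. Part (ii) reaches any inverse polynomial accuracy in polynomial time. Just above the boundary, even an error proportional to $p$ is out of reach unless $\mathrm P=\mathrm{NP}$.

## 3 Coordinate-wise stationarity

In the diagonal problem, call coordinate $j$ *stationary at* $d$ if (3) holds for the pair $(j,j)$. The other coordinates need not be stationary. Define
$$
c=2(1-\rho),\qquad \mathcal K=\{d\in\mathbb R^p:\ \max_l d_l\le2c/3\}.
$$

**Proposition 3.1.** Let $\sigma\le1$ and $0\le\rho<1/2$. Suppose that coordinate $j$ is stationary at $d$, and write $x=d_j$ and $G_{jj}=q+iu$.

(i) If $x=\max_l d_l$, then $d\in\mathcal K$.

(ii) If $d\in\mathcal K$, then $x\ge-1/3$.

(iii) If $d\in\mathcal K$ and $|q|=\rho$, then $u^2>q^2$ and
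$$
\sum_{l\ne j}|G_{jl}|^2(c-d_l)\le\sigma(u^2-q^2)(c-x).\tag{4}
$$
For $\sigma=1$, inequality (4) is strict unless $x=1$.

The Hessian of the loss with respect to $d$ has entries $-\operatorname{Re}(G_{jl}^2)$, and its $j$-th diagonal entry is $u^2-q^2$. Inequality (4) therefore says that row $j$ is diagonally dominant with the weights $c-d_l$. These weights vary with the point, and they integrate to the metric
$$
\operatorname{dist}(d,\tilde d)=\max_l\Big|\ln\frac{c-d_l}{c-\tilde d_l}\Big|.\tag{5}
$$
In this metric, minimizing all coordinates in parallel is a $\sigma$-Lipschitz map.

## 4 Sparse residual patterns

For general patterns, the main difficulty is to exclude stationary points far from the origin.

**Proposition 4.1.** Let $k\sigma\le1/64$. If a symmetric $S$ has degree at most $k$ and $(SQ)_{jj}\ge0$ for all $j$, then $\|Se_j\|\le3\sqrt\sigma$ for all $j$.

**Theorem 4.1.** Let $\Omega$ have degree at most $k$, and let $\Sigma\succeq0$ satisfy $k\|\Sigma\|_\infty\le1/64$. For every $\rho\ge0$, problem (2) has exactly one stationary point on $\Omega$, which is the global minimizer on $\Omega$.

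The pattern need not be known in advance.

**Corollary 4.1.** If $k\|\Sigma\|_\infty\le1/128$, problem (2) has at most one stationary point of degree at most $k$. Such a point minimizes (2) among all matrices of degree at most $k$.

**Remark 1.** The order $1/k$ is optimal. Take $p=k$ and $\Sigma=\sigma\mathbf 1\mathbf 1'$ with $k\sigma>1$. Put $g(x)=x/(1+x^2)$ and choose $\rho$ with $g(k\sigma)<k\rho<1/2$. At $S=s\mathbf 1\mathbf 1'$, every entry of $Q$ equals $g(k(\sigma-s))/k$. Hence $s=0$ and two values $s\in(0,\sigma)$ are stationary. The best constant in Theorem 4.1 thus lies between $1/64$ and $1$.

## 5 Algebraic and parametric consistency

We now show that the unique sparse stationary point estimates the residual covariance matrix.

**Assumption 1.** $\Sigma^*=L^*+S^*$, where $L^*\succeq0$ has rank $r\ge1$ and $S^*\succ0$ has degree at most $k$. The input $\Sigma_n\succeq0$ satisfies $\|\Sigma_n-\Sigma^*\|_\infty\le\varepsilon$.

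For sub-Gaussian data with $\ln p=O(n)$, the last bound holds with high probability for $\varepsilon$ of order $\sqrt{\ln(p)/n}$. Let $\Pi_L$ project onto the column space of $L^*$, and let $\iota=\max_j\|\Pi_Le_j\|$ be its incoherence. We introduce a unit of measurement $\delta>0$ and consider
$$
\min_S\ \delta^2\mathcal L\big((\Sigma_n-S)/\delta\big)+\rho\|S\|_1.\tag{6}
$$

**Theorem 5.1.** Under Assumption 1, set $\sigma=\|\Sigma_n\|_\infty+\varepsilon$ and choose
$$
\delta\ge\max(1200k\sigma,\ p\varepsilon),\qquad
\rho\ge2\iota^2\Big[16p\varepsilon+\min\Big(\frac\delta2,\frac{\delta^2}{\lambda_r(L^*)}\Big)\Big].
$$
Then:

(i) problem (6) has exactly one stationary point $\hat S$ of degree at most $k$, and it minimizes (6) among all matrices of degree at most $k$;

(ii) $\operatorname{supp}(\hat S)\subseteq\operatorname{supp}(S^*)$ and $\|\hat S-S^*\|_\infty\le2\rho$.

**Corollary 5.1.** Put $\tau=p\varepsilon+2k\rho$, and obtain $\hat L$ from $\Sigma_n-\hat S$ by keeping the eigenvalues larger than $\tau$. Under the conditions of Theorem 5.1:

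(i) $\|\hat S-S^*\|_2\le2k\rho$ and $\|\hat L-L^*\|_2\le2\tau$;

(ii) $\operatorname{rk}(\hat L)=r$ if $\lambda_r(L^*)>2\tau$;

(iii) $\operatorname{sgn}(\hat S)=\operatorname{sgn}(S^*)$ if all non-zero entries of $S^*$ exceed $2\rho$ in absolute value;

(iv) $\hat S\succ0$ if $\lambda_p(S^*)>2k\rho$.

**Remark 2.** If $\sigma=O(1)$ and $\iota^2=O(1/p)$, one may take $\rho=O(\varepsilon+k/p)$, whatever the latent eigenvalues. Then $\|\hat L-L^*\|_2=O(p\varepsilon+k^2/p)$. Rates of this type are known for other estimators (Fan et al. 2013, Netrapalli et al. 2014). The point here is that they are attained by the only sparse stationary point of (6).

## 6 Computation

**Algorithm 1 (diagonal problem).** Start from $d^{(0)}=0$ and iterate $d^{(t+1)}=T(d^{(t)})$. To evaluate $T(d)$, compute $G$, define real numbers $f_j,v_j$ by $f_j-iv_j=d_j+1/G_{jj}$, and set
$$
T_j(d)=\operatorname{sgn}(f_j)\Bigg(|f_j|-\frac{2\rho v_j^2}{1+\sqrt{1-4\rho^2v_j^2}}\Bigg)_+,\tag{7}
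$$
with $T_j(d)=0$ if $2\rho v_j>1$. For $\rho=0$ the update is simply $d_j\leftarrow d_j+\operatorname{Re}(1/G_{jj})$.

**Algorithm 2 (unknown pattern).** Start from $S^{(0)}=0$. Obtain $S^{(t+1)}$ by soft-thresholding the entries of
$$
S^{(t)}+\delta\,Q\big((\Sigma_n-S^{(t)})/\delta\big)
$$
at the level $\rho+2^{-t-2}\sigma$.

Each step of either algorithm needs one matrix inversion, and neither uses the latent rank. Geometrically decreasing thresholds also appear in Netrapalli et al. (2014).

**Proposition 6.1.**

(i) If $\sigma<1$ and $0\le\rho<1/2$, then $\|d^{(t)}-\hat d\|_\infty\le3\sigma^t$.

(ii) Under the conditions of Theorem 5.1, $\|S^{(t)}-\hat S\|_\infty\le2^{-t}\sigma$.

## 7 Conclusions

Once the log-det loss absorbs the factors, a bound on the variances rules out spurious stationary points, however strong the factors are. In the strict factor model, uniqueness and tractability hold up to unit variances, and both fail immediately afterwards in the worst case. For patterns of degree $k$, the critical variance has order $1/k$.

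Two questions remain open. We do not know whether the constant $1/64$ in Theorem 4.1 can be raised to one. We also do not know which conditions exclude dense stationary points of (6).

## A Derivatives of the log-det loss

Put $Y=RG=I+iG$. The matrices $G,Q,P,Y$ are functions of $R$, so they are symmetric and commute. Diagonalizing $R$ gives
$$
\|G\|_2\le1,\quad\|Y\|_2\le1,\quad\|Q\|_2\le\tfrac12,\quad \bar GG=P,\quad \bar YY=\operatorname{Re}Y=I-P.\tag{A.1}
$$
If $R=\Sigma-S$, then
$$
\Sigma G=Y+SG,\qquad \bar G\Sigma G=Q+\bar GSG.\tag{A.2}
$$
We have $\mathcal L(R)=\ln|\det(R-iI)|$, whose gradient is $Q$. Since $G=i(I-Y)$,
$$
\frac{d}{dt}Q(R+tA)\Big|_{t=0}=-\operatorname{Re}(GAG)=\operatorname{Re}\big[(I-Y)A(I-Y)\big].\tag{A.3}
$$
Consequently,
$$
|\mathcal L(R+A)-\mathcal L(R)|\le\tfrac12\|A\|_*,\qquad\|Q(R+A)-Q(R)\|_2\le\|A\|_2.\tag{A.4}
$$
The matrix $U=I-2Y=-(R+iI)G$ is unitary, so $\operatorname{Re}\operatorname{tr}(UAUA)\ge-\|A\|_F^2$. Substituting $I-Y=(I+U)/2$ in (A.3) yields
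$$
\nabla^2\mathcal L(R)[A,A]\ge\tfrac12\operatorname{Re}\operatorname{tr}(UA^2)=\tfrac12\|A\|_F^2-\|YA\|_F^2.\tag{A.5}
$$
In particular, $\mathcal L$ is convex on $\{\|R\|_2\le1\}$, which is the set where $\|Y\|_2^2\le1/2$.

## B Proofs of theorems and corollaries

### Proof of Proposition 2.1

(i) The inequality follows from (A.4). At $L\ne0$, every subgradient of the nuclear norm has spectral norm one, whereas $\|Q\|_2\le1/2$.

(ii) At a stationary pair, $\langle Q,L+S\rangle=\psi\|L\|_*+\rho\|S\|_1\ge0$. Hence $\langle Q,R\rangle\le\langle Q,\Sigma\rangle\le\|Q\|_F$. Let $t_a$ be the eigenvalues of $I-P$, with sum $t$. Then $\langle Q,R\rangle=t$ and $\|Q\|_F^2=t-\sum_at_a^2$, so $\sum_at_a^2\le t-t^2\le1/4$.

Thus every stationary pair, including a global minimizer, lies in the convex set $\{\|\Sigma-L-S\|_2\le1\}$. The objective is convex on this set, and the claim follows.

(iii) Take $L=(1-x/p)\mathbf 1\mathbf 1'$ and $S=0$, so that $Q=g(x)\mathbf 1\mathbf 1'/p$ with $g(x)=x/(1+x^2)$. For large $p$, the two roots of $g(x)=\psi$ and the value $x=p$ give stationary pairs. ∎

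### Proof of Proposition 3.1

We have $0<u\le1$, $|q|\le\rho$ and $qx=\rho|x|$. By (A.1) and (A.2),
$$
\sum_l|G_{jl}|^2=u,\qquad \zeta:=(\Sigma G)_{jj}=(1-u+qx)+i(ux+q),
$$
$$
w:=(\bar G\Sigma G)_{jj}=q+\sum_l|G_{jl}|^2d_l.
$$
The Cauchy–Schwarz inequality for the form $\Sigma$, applied to $e_j$ and $Ge_j$, gives
$$
|\zeta|^2\le\sigma w\le w.\tag{B.1}
$$

(i) We may assume $x>0$, so that $q=\rho$. As $x$ is the largest coordinate, $w\le q+ux=\operatorname{Im}\zeta$. By (B.1), $|\zeta-i/2|\le1/2$, and therefore
$$
x+\rho(1+x^2)=x\operatorname{Re}\zeta+\operatorname{Im}\zeta\le\tfrac12+\tfrac12\sqrt{1+x^2}.
$$
This forces $x\le4/3$. In that range $\sqrt{1+x^2}\le1+x/2$, so $x+\rho\le1+x/4$. This is the bound $x\le2c/3$.

(ii) Assume $x<0$, so that $q\le0$. Then
$$
(1-u)^2+u^2x^2\le|\zeta|^2\le w\le u^2x+\tfrac43u(1-u).
$$
With $y=(1-u)/u$, this reads $x^2-x\le\frac43y-y^2\le\frac49$. Hence $x\ge-1/3$.

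(iii) Let $N\ge0$ be the left side of (4). The identities above give $N=cu+q-w-(u^2+q^2)(c-x)$. Equivalently,
$$
N=(u^2-q^2)(c-x)-\Gamma-(w-|\zeta|^2),\qquad \Gamma=|\zeta|^2+2u^2(c-x)-cu-q.\tag{B.2}
$$
Expanding, and using $c=2-2\rho$ and $qx=\rho|x|$, we obtain
$$
\Gamma=(1-\rho)(2u-1)^2+(u-ux-\rho)^2+(\rho-q)(1-\rho-q)+2\rho(|x|-ux)+\rho^2x^2.\tag{B.3}
$$
Each of the five terms is non-negative. If $\Gamma=0$, then $u=1/2$, $x=1-2\rho$ and $\rho x=0$, which means $\rho=0$ and $x=1$. By (B.1) and (B.2), this proves (4) for $\sigma=1$, together with its strictness. It also gives $u^2>q^2$ for $\rho>0$, since $N\ge0$ and $c>x$. For $\rho=0$ we have $q=0<u$.

Now let $\sigma<1$. By (B.1) and the Cauchy–Schwarz inequality,
$$
\Gamma+w-|\zeta|^2\ge(1-\sigma)\Big(\frac{\Gamma}{1-\sigma}+\frac{|\zeta|^2}{\sigma}\Big)\ge(1-\sigma)\big(\sqrt\Gamma+|\zeta|\big)^2.
$$
Consider the plane vectors
$$
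a=\big(\sqrt{1-\rho}\,(2u-1),\ u-ux-\rho\big),\qquad b=\big(\sqrt{1-\rho}\,(1-u),\ u|x|+\rho\big).
$$
By (B.3), $\|a\|\le\sqrt\Gamma$. Since $|q|=\rho$ and $qx\ge0$, also $\|b\|\le|\zeta|$. Moreover,
$$
\|a+b\|^2=u^2\big[1-\rho+(1+|x|-x)^2\big]\ge u^2(c-x).
$$
Thus (B.2) gives $N\le(\sigma u^2-q^2)(c-x)$, which implies (4). ∎

### Proof of Theorem 2.1 and Proposition 6.1(i)

*Step 1: one coordinate.* Fix $d\in\mathcal K$ and an index $j$. By Cramer's rule, $f_j$ and $v_j>0$ do not depend on $d_j$. As a function of $x=d_j$, the objective equals
$$
\tfrac12\ln\big((f_j-x)^2+v_j^2\big)+\rho|x|
$$
up to a constant. The number subtracted in (7) is the smallest root of $t=\rho(t^2+v_j^2)$, and there is no real root when $2\rho v_j>1$. Hence $T_j(d)$ is a stationary point of this function.

Every stationary $x$ satisfies $x\le2c/3$. Otherwise it would be the largest coordinate, contrary to Proposition 3.1(i). Every stationary $x$ is also a strict local minimizer. If $|q|<\rho$, this is because $x=0$ and both outward derivatives are positive. If $|q|=\rho$, it is because the smooth part has second derivative $u^2-q^2>0$.

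Between two strict local minimizers there would be a local maximizer. It would be stationary, because the left derivative never exceeds the right one. Therefore $T_j(d)$ is the only stationary point.

It follows that $T$ maps $\mathcal K$ into $[-1/3,2c/3]^p$. By Proposition 3.1(i), all stationary points of the diagonal problem lie in $\mathcal K$. They are thus exactly the fixed points of $T$ in $\mathcal K$.

*Step 2: contraction.* The map $T_j$ is continuous on $\mathcal K$, since it is locally bounded and is the unique solution of a closed condition. Where $T_j\ne0$, it solves $Q_{jj}=\pm\rho$. By (A.3) and the implicit function theorem,
$$
\frac{\partial T_j}{\partial d_l}=\frac{\operatorname{Re}(G_{jl}^2)}{u^2-q^2}\quad(l\ne j),\qquad\frac{\partial T_j}{\partial d_j}=0,
$$
where $G$ is evaluated after replacing $d_j$ by $T_j(d)$.

In the coordinates $z_l=\ln(c-d_l)$, the set $\mathcal K$ is convex and (5) is the maximum distance. Join two points at distance $\Delta$ by a segment $d(s)$, $s\in[0,1]$, in these coordinates, and put $\xi(s)=\ln\big(c-T_j(d(s))\big)$. By (4), $|\xi'|\le\sigma\Delta$ wherever $\xi\ne\ln c$. Being continuous, $\xi$ is $\sigma\Delta$-Lipschitz. Hence
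$$
\operatorname{dist}\big(T(d),T(\tilde d)\big)\le\sigma\operatorname{dist}(d,\tilde d).\tag{B.4}
$$

*Step 3: uniqueness.* Take $\sigma=1$. Suppose that two fixed points are at distance $\Delta>0$, attained in coordinate $j$. Then $|\xi(1)-\xi(0)|=\Delta$, so $\xi$ is affine with slope $\pm\Delta$. At some interior $s$ we therefore have $T_j(d(s))\notin\{0,1\}$. There (4) is strict, so $|\xi'(s)|<\Delta$, a contradiction. A global minimizer exists and is stationary, which proves part (i).

*Step 4: rates.* We have $\operatorname{dist}(0,\hat d)\le\ln3$. On $[-1/3,2c/3]^p$, the maximum distance is at most $7/3$ times (5). Together with (B.4), this proves Proposition 6.1(i).

For part (ii) of the theorem, run Algorithm 1 on $(1-\varepsilon)\Sigma$. After the stated number of steps, each coordinate is within $\varepsilon$ of the minimizer for that input. By (A.4), the corresponding objective is within $\varepsilon p$ of its minimum. Shrinking $\Sigma$ changes the objective by at most $\varepsilon p/2$ at every point, so the total error is at most $2\varepsilon p$.

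Finally, rounding each iterate downwards to accuracy $\varepsilon^2$ preserves $\mathcal K$ and, by (B.4), adds only $O(\varepsilon)$ to the final distance. The procedure is therefore polynomial in the bit model as well. ∎

### Proof of Theorem 2.2

Maximum Cut is APX-hard on graphs of maximum degree three (Alimonti & Kann 2000). Hence, for some $c_0>0$, it is NP-hard to approximate the maximum cut of such a graph on $m$ vertices within $c_0m$.

*Step 1: two blocks.* We construct matrices $M\succ0$ with $\|M\|_\infty<\sigma$ for which
$$
h(D)=\mathcal L(M-D)+\rho\|D\|_1
$$
has exactly two minimizers $D^\pm$ among diagonal matrices. Let $G^\pm$ be their resolvents, and put $B=(G^++G^-)/2$ and $Z=(G^+-G^-)/2$. We require
$$
J:=-\operatorname{Re}\operatorname{tr}Z^2>0,\qquad \chi\operatorname{Re}\operatorname{tr}Z=\operatorname{Re}\operatorname{tr}(BZ)\ \text{ for some real }\chi.\tag{B.5}
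$$

*First block ($\rho=0$).* Take $M=\begin{pmatrix}s&a\\a&s\end{pmatrix}$ with rationals $1<a<s<\sigma$. With $x_j=s-d_j$,
$$
e^{2h(D)}=(x_1x_2+1-a^2)^2+(x_1-x_2)^2+4a^2.
$$
The minimizers are $x_1=x_2=\pm x_0$, where $x_0=\sqrt{a^2-1}$. They are the two modes of the classical Cauchy likelihood of two observations. A direct sum of copies of $M$ proves part (i).

The diagonal entries of $G^\pm$ equal $i/2$, and the off-diagonal ones equal $(1\mp ix_0)/(2a)$. So (B.5) holds with $J=x_0^2/(2a^2)$ and $\chi=0$.

*Second block ($\rho>0$).* Take the scalar $M=s\in(1,\sigma)$, put $\ell(x)=\frac12\ln(1+x^2)$, and set
$$
\rho=\max_{x<s}\frac{\ell(s)-\ell(x)}{s-x}.
$$
Since $\ell'$ decreases on $[1,s]$, the maximum is attained and $\ell'(s)<\rho<1/2$. A maximizer $x_0$ satisfies $\ell'(x_0)=\rho$ and $\ell''(x_0)\ge0$, so it is unique and lies in $(0,1)$. The minimizers of $h$ are $s-x_0$ and $0$.

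As $s\downarrow1$, we have $\rho\to1/2$ and $x_0\to1$. Thus
$$
\frac{(G^+-G^-)^2}{(s-x_0)^2}=\frac1{(x_0-i)^2(s-i)^2}\longrightarrow-\frac14.
$$
As $\rho$ is continuous in $s$, we can choose $s$ so that $J>0$ and $\rho$ is a rational number in $[1/3,1/2)$. Finally, $2\operatorname{Re}Z=\rho-\ell'(s)\ne0$, so $\chi$ exists.

*Step 2: coupling the blocks.* Take a graph of maximum degree three with $m$ vertices, edge set $\mathcal E$, adjacency matrix $A$ and diagonal degree matrix $\Lambda$. For small $\theta>0$, set
$$
\Sigma=I_m\otimes M+C,\qquad C=(\theta A+\chi\theta^2\Lambda)\otimes I.
$$
Then $\|C\|_2\le4\theta$, $\Sigma\succ0$ and $\|\Sigma\|_\infty<\sigma$. Implied constants below depend only on the block. The objective of (2) equals $m\min h+e(S)+W(S)$, where
$$
e(S)=\mathcal L(I_m\otimes M-S)+\rho\|S\|_1-m\min h,\qquad W(S)=\mathcal L(\Sigma-S)-\mathcal L(I_m\otimes M-S).
$$

Let $D$ be diagonal, with blocks $D_v$, and put $G_v=(M-D_v-iI)^{-1}$. Then $W(D)=\ln|\det(I+(\bigoplus_vG_v)C)|$. Since $\|G_v\|_2\le1$, the logarithmic series gives, uniformly in $D$,
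$$
W(D)=\theta^2H(D)+O(m\theta^3),\qquad H(D)=\sum_{\{v,w\}\in\mathcal E}\operatorname{Re}\operatorname{tr}\big(\chi G_v+\chi G_w-G_vG_w\big).
$$
If every $D_v$ is a minimizer of $h$, then $G_v=B+s_vZ$ with signs $s_v$. By (B.5), each edge contributes a constant plus $Js_vs_w$. The least value of $H$ over these configurations is therefore
$$
H_*=a_0|\mathcal E|-2J\cdot\mathrm{maxcut},
$$
for a constant $a_0$. On these configurations $e(D)=0$.

*Step 3: rounding.* Fix $\eta>0$. Since $h$ is continuous and coercive, there is $\gamma>0$ such that $h(D_v)-\min h\ge\gamma$ unless $G_v$ is within $\eta$ of $G^+$ or $G^-$. Hence at most $e(D)/\gamma$ blocks are farther than $\eta$ from both. Replacing each $G_v$ by the nearer of $G^\pm$ gives
$$
H(D)\ge H_*-K\eta m-Ke(D)/\gamma,
$$
where $K$ depends only on the block. If $K\theta^2\le\gamma/4$, every diagonal $D$ satisfies
$$
\tfrac14e(D)+W(D)\ge\theta^2\big[H_*-O((\eta+\theta)m)\big].\tag{B.6}
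$$
Since $e(D)\ge0$, the minimum of the diagonal problem equals
$$
m\min h+\theta^2\big[H_*+O((\eta+\theta)m)\big].\tag{B.7}
$$

Choose $\eta$ and then a rational $\theta$ as small constants. Rounding the diagonal of $\Sigma$ to rationals within $\theta^3$ preserves (B.7), by (A.4). For small $c_\sigma$, an approximation of the minimum within $c_\sigma p$ then determines the maximum cut within $c_0m$. With the first block, this proves part (ii).

*Step 4: unrestricted $L$ and $S$.* Use the second block. By Proposition 2.1(i), we may take $L=0$. Split $S=D+N$ into its diagonal and off-diagonal parts, and let $\nu$ be the sum of the absolute values of the negative eigenvalues of $S$. We have
$$
e(S)=\sum_j\big[h(\lambda_j(S))-\min h\big]+\rho\big(\|S\|_1-\|S\|_*\big).
$$
The sum is at least $\rho\nu$, because $h(\lambda)-h(0)\ge\rho|\lambda|$ for $\lambda<0$. Also $\|S\|_*=\operatorname{tr}S+2\nu\le\|D\|_1+2\nu$, so
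$$
\|S\|_1-\|S\|_*\ge\max(0,\|N\|_1-2\nu)\ge\tfrac12\|N\|_1-\nu.
$$
As $\rho\ge1/3$, it follows that $\|N\|_1\le6e(S)$.

By (A.4), $e(D)\le e(S)+(\frac12-\rho)\|N\|_1\le2e(S)$. Again by (A.4), the gradient of $W$ has spectral norm at most $4\theta$, so $W(S)\ge W(D)-24\theta e(S)$. For $\theta\le1/48$,
$$
e(S)+W(S)\ge\tfrac14e(D)+W(D).
$$
By (B.6), formula (B.7) also gives the minimum of (1). This proves part (iii). ∎

### Proof of Proposition 4.1

Put $\kappa=\sqrt{k\sigma}\le1/8$ and $s_j=Se_j$. Suppose that $\mathcal B=\{j:\|s_j\|^2>9\sigma\}$ is not empty. Let $\Pi$ be the coordinate projection onto $\mathcal B$, and let $\Pi^\perp=I-\Pi$. Let $V$ be diagonal, with $V_{jj}=9\sigma/\|s_j\|^2$ on $\mathcal B$ and $V_{jj}=1$ elsewhere. For real $x$,
$$
x'SVSx=\sum_jV_{jj}(s_j'x)^2\le9\sigma\sum_j\sum_{l:\,S_{lj}\ne0}x_l^2\le9k\sigma\|x\|^2,
$$
so $\|V^{1/2}S\|_2\le3\kappa$. Define
$$
\alpha=\|Y\Pi\|_F,\qquad\beta=\|V^{1/2}S\Pi\|_F,\qquad\omega=\|\Sigma^{1/2}G\Pi\|_F.
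$$
Since $S$ is symmetric, $V\preceq I$ and $V_{ll}=1$ off $\mathcal B$,
$$
\beta^2=\sum_{j\in\mathcal B}\sum_lV_{ll}S_{lj}^2\ge\sum_{j\in\mathcal B}V_{jj}\|s_j\|^2=9\sigma|\mathcal B|>0.
$$
Hence $\|\Sigma^{1/2}\Pi\|_F\le\beta/3$, and
$$
\|\Pi\Sigma G\Pi\|_*\le\beta\omega/3.\tag{B.8}
$$
We derive three incompatible inequalities.

First, by (A.1), (A.2) and the hypothesis,
$$
\alpha^2=\operatorname{Re}\operatorname{tr}(\Pi Y)=\operatorname{Re}\operatorname{tr}(\Pi\Sigma G)-\operatorname{tr}(\Pi SQ)\le\beta\omega/3.\tag{B.9}
$$

Second, write
$$
\omega^2=\operatorname{Re}\langle\Pi G\Pi,\Pi\Sigma G\Pi\rangle+\operatorname{Re}\langle\Pi^\perp G\Pi,\Pi^\perp\Sigma G\Pi\rangle.
$$
The first term is at most $\beta\omega/3$ by (B.8). In the second, $\Pi^\perp\Sigma G\Pi=i\Pi^\perp G\Pi+\Pi^\perp SG\Pi$, and the first summand contributes nothing to the real part. Moreover,
$$
\|\Pi^\perp G\Pi\|_F=\|\Pi^\perp Y\Pi\|_F\le\alpha,\qquad\|\Pi^\perp SG\Pi\|_F\le\|V^{1/2}S(I-Y)\Pi\|_F\le\beta+3\kappa\alpha.
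$$
Therefore
$$
\omega^2\le\beta\omega/3+\alpha\beta+3\kappa\alpha^2.\tag{B.10}
$$

Third, (A.2) gives $iS\Pi=\Sigma G\Pi-Y\Pi+iSY\Pi$. Take the inner product with $X=VS\Pi$, for which $\langle X,S\Pi\rangle=\beta^2$ and $\|X\|_F\le\beta$. Each column of $X$ has at most $k$ non-zeros, so $\|\Sigma^{1/2}X\|_F\le\kappa\beta$. The three terms on the right are thus bounded by $\kappa\beta\omega$, $\beta\alpha$ and $3\kappa\beta\alpha$. Hence
$$
\beta\le\kappa\omega+(1+3\kappa)\alpha.\tag{B.11}
$$

Inequalities (B.9)–(B.11) are homogeneous, so we may set $\beta=1$. By (B.9) and (B.11), $\omega>0$. By (B.9) and (B.10), $\omega\le11/24+(3\omega)^{-1/2}$. This forces $\omega<1.08$, and then $\alpha<0.6$. The right side of (B.11) is now less than $0.135+0.825=0.96$, a contradiction. ∎

### Proof of Theorem 4.1 and Corollary 4.1

Choose $\sigma\ge\|\Sigma\|_\infty$ with $0<\kappa=\sqrt{k\sigma}\le1/8$. Let $\mathcal C$ be the convex set of symmetric matrices supported on $\Omega$ whose columns have norm at most $3\sqrt\sigma$. By (3), a stationary point satisfies $(SQ)_{jj}\ge0$, so it lies in $\mathcal C$ by Proposition 4.1.

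For $S\in\mathcal C$ we have $\|S\|_2\le3\kappa$. By (A.2), $\|\Sigma^{1/2}G\|_2^2\le\frac12+3\kappa\le1$. Since $Y=G(\Sigma-S)$,
$$
\|Ye_j\|\le\sqrt\sigma+3\sqrt\sigma=4\sqrt\sigma.\tag{B.12}
$$
For $A$ supported on $\Omega$, this gives $\|YA\|_F\le4\kappa\|A\|_F\le\frac12\|A\|_F$. By (A.5), the second derivative of the loss in the direction $A$ is at least $\frac14\|A\|_F^2$.

The objective is therefore strictly convex on a convex set containing all its stationary points on $\Omega$. This proves the theorem. For the corollary, apply the theorem to the union of the supports of the stationary point and of a competitor, which has degree at most $2k$. ∎

### Proof of Theorem 5.1 and Proposition 6.1(ii)

After dividing all matrices, as well as $\varepsilon,\sigma,\rho$, by $\delta$, we may assume $\delta=1$. Then $p\varepsilon\le1$ and $\kappa^2=k\sigma\le1/1200$. Write $F(S)=S+Q(\Sigma_n-S)$.

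*Step 1: the gradient at $S^*$.* Let $E=\Sigma_n-\Sigma^*$. Since $\iota^2\ge1/p$, we have $\|E\|_2\le p\varepsilon\le1$ and $\|Ee_j\|\le\sqrt p\,\varepsilon\le\iota$. At $R=L^*+tE$ with $t\in[0,1]$,
$$
Ye_j=Y\Pi_Le_j+tGE(e_j-\Pi_Le_j),
$$
so $\|Ye_j\|\le3\iota$. By (A.3), each entry of $\frac d{dt}Q(L^*+tE)$ is at most
$$
\varepsilon+6\iota\sqrt p\,\varepsilon+9\iota^2p\varepsilon\le16\iota^2p\varepsilon
$$
in absolute value. Also $\|Q(L^*)\|_\infty\le\iota^2\min(1/2,1/\lambda_r(L^*))$. Hence $\|F(S^*)-S^*\|_\infty\le\rho/2$.

*Step 2: contraction.* Let $\Omega=\operatorname{supp}(S^*)$, and let $\mathcal D$ be the set of symmetric $S$ with $|S_{jl}|\le|S^*_{jl}|$ for all $j,l$. Since $\|S^*\|_\infty\le\sigma$, the convex set $\mathcal D$ is contained in $\mathcal C$.

By (A.3), the derivative of $F$ in a direction $A$ is $\operatorname{Re}(YA+AY-YAY)$. If $A$ is supported on $\Omega$, then (B.12) bounds all its entries by $(8\kappa+16\kappa^2)\|A\|_\infty\le\frac14\|A\|_\infty$. Thus $F$ is $\frac14$-Lipschitz on $\mathcal D$ in the maximum norm.

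*Step 3: thresholding.* Suppose $S\in\mathcal D$ and $\|S-S^*\|_\infty\le2\rho+b$ for some $b\ge0$. By Steps 1 and 2, $\|F(S)-S^*\|_\infty\le\rho+b/4$. Soft-thresholding $F(S)$ at the level $\rho+b/4$ therefore gives a matrix in $\mathcal D$ within $2\rho+b/2$ of $S^*$.

For $b=0$, this operation is a contraction of the closed set $\{S\in\mathcal D:\|S-S^*\|_\infty\le2\rho\}$ into itself. Its fixed point $\hat S$ satisfies (3) for all pairs. With Corollary 4.1, this proves the theorem.

Taking $b=2^{-t}\sigma$ shows by induction that $S^{(t)}\in\mathcal D$ for all $t$. Hence
$$
\|S^{(t+1)}-\hat S\|_\infty\le\tfrac14\|S^{(t)}-\hat S\|_\infty+2^{-t-2}\sigma.
$$
Since $\|\hat S\|_\infty\le\sigma$, Proposition 6.1(ii) follows by induction. ∎

### Proof of Corollary 5.1

The matrix $\hat S-S^*$ has degree at most $k$ and entries at most $2\rho$ in absolute value. This gives the first bound in (i), as well as (iii) and (iv). It also gives $\|\Sigma_n-\hat S-L^*\|_2\le\tau$.

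By Weyl's inequality, the discarded eigenvalues of $\Sigma_n-\hat S$ lie in $[-\tau,\tau]$, which proves the second bound in (i). The same inequality shows that exactly $r$ eigenvalues exceed $\tau$ when $\lambda_r(L^*)>2\tau$. ∎
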